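\documentclass[10pt,a4paper]{article}

\usepackage[margin=.825in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ee}{\widehat{\varepsilon}}
\newcommand{\uu}{\widehat{u}}
\newcommand{\ww}{\widehat{w}}
\newcommand{\dist}{\operatorname{dist}}


\begin{document}

\title{Monte Carlo receding horizon control under hard state constraints: almost sure invariance, stability and near-optimal cost for systems with additive input noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

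\maketitle

\begin{abstract}
A nonlinear, possibly underactuated, system is required to remain in an arbitrary open set. Its drift has bounded first and second derivatives, its noise is additive and enters with the input, and the input is unconstrained. We assume that the noise-free system can be steered, within the constraints, from the closure of a bounded open target into the target. We show that an event-triggered path integral controller, computed at each update from finitely many Euler--Maruyama rollouts, then satisfies the constraints for all time with probability one. This holds from every state that can be steered safely to the target within the horizon. The controller is given no control barrier function or invariant set. It enlarges its batch until enough rollouts survive, and two survivors suffice. The closed loop is exponentially practically stable, and the expected number of simulation steps grows at most linearly in time. With more survivors and suitable tuning, the long-run average cost is almost surely at most $\lambda_*+\delta$, where $\delta>0$ is arbitrary and $\lambda_*$ is the best cost that safe recurrent controls can achieve from every point of the closed target.
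\end{abstract}

\section{Introduction}

Receding horizon control (RHC) repeatedly solves a finite horizon problem and applies the beginning of its solution. If the noise enters with the input and the input cost is quadratic, that solution is a weighted average over trajectories of the uncontrolled system \cite{FS,Kappen}. It can be approximated by simulating finitely many such trajectories, called rollouts. This is the basis of model predictive path integral control \cite{WAT}.

Bertoli and Bishop \cite{BB} asked whether the simulation errors accumulate in closed loop. Their analysis assumes that the Monte Carlo error is Gaussian with uniformly bounded covariance. Among their closing suggestions are to enforce state constraints by discarding the rollouts that violate them, and to study the running cost along individual paths.

The first suggestion meets a basic difficulty. Over an infinite time interval arbitrarily misleading batches occur, and a single one may be fatal. For an underactuated system the damage may be done long before the violation, when the state leaves the set from which the constraints can still be met. The controller does not know this set, and near its edge almost every rollout is discarded.

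We overcome this difficulty for systems with additive input noise and a drift with bounded first and second derivatives. The constraint set is any open set, and no ellipticity or bracket condition is imposed. The one structural hypothesis is a reachability property of the noise-free system (Assumption \ref{as:reach}). The results are as follows.

\begin{description}[labelindent=0.5\parindent, leftmargin=2.5\parindent]
\item[\ 1] We identify a class of random sample and hold errors under which a path integral feedback remains stabilising and leaves the feasible set invariant with probability one (Theorem \ref{th:robust}). We also bound the pathwise cost of such errors (Theorem \ref{th:cost}).

\item[2a] We give a Monte Carlo algorithm whose errors are proved to lie in this class. It satisfies the constraints for all time almost surely, with bounded expected computation per unit time (Theorem \ref{th:main}).

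\item[2b] The same algorithm can be tuned so that, almost surely, its average cost exceeds the constrained optimum by as little as desired. The optimum is over safe recurrent controls, from the worst initial state in the closed target (Theorem \ref{th:opt}).
\end{description}

The input and the update rate are allowed to be unbounded. Neither bounded inputs nor periodic updates can give such a result (Proposition \ref{pr:nec}). The state is observed exactly and computation causes no delay. Our exponents and constants are far from practical values, and we have not tried to improve them.

Three observations drive the proofs. Let $\psi(x)$ be the probability that an exact rollout from $x$ survives. First, an arbitrarily weak singular penalty near the constraints makes $\psi$ twice differentiable, with derivatives of order $\psi^{1-\delta}$ for every $\delta>0$. Second, the survival probability of a discretised rollout is at most four times the \emph{minimum} of $\psi$ over a ball around $x$, with no additive error. A survivor therefore certifies that this ball is feasible, and the $\mu$-th power of the minimum bounds the chance of $\mu$ survivors. Third, an update costs slightly more than $1/\psi$ simulation steps, while a feedback gain $\kappa>1$ makes $\psi^{-\kappa}$ a Lyapunov function. The controller thus regulates its own computational load.

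Almost sure invariance under an \emph{exact} feedback has a long history. The logarithmic transform was applied to exit and state constraints by Day \cite{Day} and Fuhrman \cite{Fuhrman}, and recently by De Angelis and Ekstr\"om \cite{DE}. Shah, Tanner and Pahlajani \cite{STP} use it in a receding horizon scheme. Wang, Teter, Arcak and Halder \cite{WTAH} study invariance over finite and infinite horizons for uniformly elliptic diffusions in bounded Lipschitz domains. So, Clark and Fan \cite{SCF} prove invariance when a reciprocal control barrier function is available. These guarantees concern a continuously applied feedback built from an exactly known function.

For finitely many rollouts, Yoon and Kim \cite{YK1,YK2} obtain practical stability bounds that hold with high probability. Lei, Ne\v{s}i\'c and Pu \cite{LNP} prove semi-global practical recurrence for deterministic plants, and point to occasional inaccurate updates as the obstacle to an infinite-time guarantee. Constraints have been handled through chance constraints \cite{MT}, barrier filters \cite{CC} and reachability-based safeguards \cite{Didier}. We know of no earlier result in which the rollouts themselves give invariance with probability one under Brownian noise.

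Several ingredients are borrowed. The estimator is that of \cite{Kappen,TK,BB}, in acceptance--rejection form. Variable horizons, and the use of a feasible trajectory as a certificate, come from deterministic RHC \cite{MM,SMR}. Gain margins of RHC are studied in \cite{MS}. Sampling until enough particles survive is an idea of Le Gland and Oudjane \cite{LO}. The Lyapunov arguments follow the classical pattern of \cite{Khas}.

Section 2 states the constrained problem and the properties of the ideal feedback. Section 3 treats controller errors in general. Section 4 introduces the algorithm and proves the main results. Section 5 discusses their limits, and the appendix proves the key lemma.

\section{Nonlinear Stochastic Receding Horizon Control with State Constraints}

Let $W$ be a standard Wiener process in $\R^d$ on a filtered probability space. We consider
\begin{equation}\label{eq:sys}
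dX_t=f(X_t)\,dt+B(u_t\,dt+dW_t),\qquad X_0=x_0\in\R^n,
\end{equation}
where $B\in\R^{n\times d}$ is any nonzero matrix and $f$ is $C^2$ with bounded first and second derivatives. A control is admissible if it is progressively measurable and almost surely locally square integrable. We write $Z^x$ for the solution from $x$ with $u=0$, and $\LL=f\cdot\nabla+\frac12\operatorname{tr}[BB^\top\nabla^2]$ for its generator.

The state must stay in an open set $D$. The target $G$ is a nonempty open set with compact closure in $D$. The running cost is
$$
J_t:=\int_0^t\Big(\ell(X_s)+\tfrac12|u_s|^2\Big)ds,\qquad 0\le\ell\in C^2(D).
$$
This is the path integral model of \cite[Section 4]{BB} with constant input and noise matrices, after normalisation.

The sets are described as $D=\{\rho>0\}$ and $G=\{\sigma>0\}$. Here $\rho,\sigma\in C^2(\R^n)$ are $1$-Lipschitz with bounded Hessians, and for some $c_1>0$,
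$$
\rho(x)\le\min\Big\{1,\frac{c_1}{1+|x|}\Big\},\qquad \sigma\le\frac\rho2\ \text{ on }G,\qquad |\nabla^k\ell|\le c_1\rho^{-4-k}\ \text{ on }D\quad(k=0,1,2).
$$
This places no restriction on $D$, $G$ or $\ell$, since sums of bump functions with sufficiently small coefficients have these properties.

The \emph{feasible set} $F_T$ consists of those $x$ for which there are $t\in[0,T]$ and a bounded deterministic control such that the solution of $\dot z=f(z)+Bu$, $z_0=x$, stays in $D$ on $[0,t]$ and has $z_t\in G$. It is open by Gronwall's inequality. Put $F_\infty:=\bigcup_T F_T$. A continuous driving path can be approximated uniformly by smooth ones, so no admissible control takes (\ref{eq:sys}) safely to $G$ from outside $F_\infty$.

\begin{assumption}\label{as:reach}
$\overline G\subset F_\infty$.
\end{assumption}

This holds, for example, if $G$ is a small ball around an equilibrium in $D$ with stabilisable linearisation. By compactness, $\overline G\subset F_T$ for all large $T$. From now on the modelling hypotheses and Assumption \ref{as:reach} are in force, and $T\ge1$ is an integer with $\overline G\subset F_T$.

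The following elementary fact dictates the form of the controller.

\begin{proposition}\label{pr:nec}
Let $D$ be bounded. Suppose $u$ is bounded by a constant, or is constant on each interval $[k\Delta,(k+1)\Delta)$ for a fixed $\Delta>0$. Then $X$ leaves $D$ almost surely.
\end{proposition}

\begin{proof}
On the event that $X$ stays in $D$, both $X$ and $f(X)$ are bounded. In the first case (\ref{eq:sys}) then bounds $B(W_{k+1}-W_k)$ uniformly in $k$. In the second case it bounds $B(W_{(k+1)\Delta}-2W_{(k+1/2)\Delta}+W_{k\Delta})$, because the held input cancels in the second difference. Each sequence is i.i.d.\ Gaussian with nonzero covariance, so it is almost surely unbounded.
\end{proof}

In particular, with additive noise a locally bounded feedback cannot provide the invariance of a bounded level set stated in \cite[Theorem 1]{BB}. No result of \cite{BB} is used below.

We now define the receding horizon functional. Fix a penalty weight $\eta\in(0,1]$, a margin $\alpha\in(0,1]$ and a rate $\beta\ge0$. For $a\in\{0,\alpha\}$ set
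$$
\ell_a:=\ell+\eta(\rho-a)^{-4}\ \text{ on }\{\rho>a\},\qquad \phi_a:=(\sigma-a)^{-1}\ \text{ on }\{\sigma>a\}.
$$
Each rollout has a random horizon $\tau\in[0,T]$ and margin $a$, independent of its noise, with law
\begin{equation}\label{eq:law}
\PP(\tau\in dt,\ a=0)=b^{-1}e^{-t}dt,\qquad \PP(\tau\in dt,\ a=\alpha)=b^{-1}e^{\beta t}dt,
\end{equation}
where $b$ is the normalising constant. Its clearance and cost are
$$
m(x):=\min\Big\{\sigma(Z^x_\tau),\ \min_{t\le\tau}\rho(Z^x_t)\Big\}-a,\qquad
S(x):=\phi_a(Z^x_\tau)+\int_0^\tau\ell_a(Z^x_t)\,dt,
$$
with $S(x):=\infty$ if $m(x)\le0$. Define
$$
w(x):=e^{-S(x)},\qquad \psi(x):=\E\,w(x),\qquad v:=-\log\psi,\qquad u^*:=B^\top\nabla\log\psi .
$$
Thus $u^*$ is the usual path integral feedback, except that the expectation includes $(\tau,a)$. Write $\psi=\psi_0+\psi_\alpha$ according to the value of $a$. Averaging over $\tau$ replaces the monotonicity in the horizon assumed in \cite[Assumption 2]{BB}. The term $\psi_0$ provides stability. The term $\psi_\alpha$ is needed only for near-optimality, and vanishes if $\alpha=1$.

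Let $H$ be the $\frac25$-H\"older seminorm of $W$ on $[0,T]$. It has moments of all orders. Put $\Gamma:=(1+H)/m$ if $m>0$, and $\Gamma:=\infty$ otherwise, with the convention $\infty\cdot0=0$. Constants $C,c>0$ may depend on the model and on the design parameters, but not on the state or the time.

\begin{lemma}\label{le:key}
Let $\delta\in(0,1)$ and $j\ge0$.
\begin{enumerate}[label=(\alph*)]
\item The functions $\psi_0,\psi_\alpha$ are $C^2$ on $\R^n$, and $\{\psi>0\}=\{\psi_0>0\}=F_T$. Moreover,
$$
\E[\Gamma^jw]\le C_{j,\delta}\,\psi^{1-\delta},\qquad |\nabla\psi|+|\nabla^2\psi|\le C_\delta\,\psi^{1-\delta},\qquad \psi\le C_j\,\rho^j\ \text{ on }D.
$$
\item The set $\K:=\overline G\cup\overline{\{\psi_\alpha>0\}}$ is a compact subset of $F_T$. With $\bar\beta:=\beta+2/(b\min_{\overline G}\psi)$,
$$
-\LL\psi/\psi\le\bar\beta-\ell\ \text{ on }F_T,\qquad -\LL\psi/\psi\le-1\ \text{ on }F_T\setminus\K .
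$$
\item For $r\in(0,1]$ we have $\big|r^{-1}\E[wW_r]-B^\top\nabla\psi\big|\le C_\delta\,r\,\psi^{1-\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\section{Invariance, Stability and Robustness to Controller Errors}

\subsection{Random Control Errors and Sampled Control}

Fix a gain $\kappa>1$ and integers $\mu,A$ such that
\begin{equation}\label{eq:par}
\mu\ge\kappa+\tfrac12,\qquad A\ge112,\qquad q:=\kappa(A-2)-32\ge A+21 .
\end{equation}
One choice is $\kappa=\frac32$, $\mu=2$, $A=112$. Set $Q:=10\mu A$ and
$$
V:=\psi^{-\kappa}\ge1 .
$$
By Lemma \ref{le:key}(a), the sublevel sets of $V$ are compact subsets of $F_T$.

The controller works at one of the \emph{levels} $\ep\in\{\ep_0,\ep_0/2,\ep_0/4,\dots\}$, where $\ep_0$ is a negative integer power of $2$. This number is chosen last, and we always take it small enough in terms of the model and the other parameters. Constants $C,c$ do not depend on $\ep_0$ or on the level. Constants $C'$ may depend on $\ep_0$.

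A level is \emph{fine} at $x\in F_T$ if $\ep^Q\le\psi(x)$, and \emph{coarse} otherwise. Let $\ep_x$ be the largest level with $4\ep^{A-2}\le\psi(x)$. It is fine, as are all smaller levels, and
\begin{equation}\label{eq:epx}
\ep_x\ge\min\big\{\ep_0,\ \tfrac14\psi(x)^{1/(A-2)}\big\}.
\end{equation}

At an update with state $x$, the controller uses fresh randomness to draw a level $\ee$ and an input $\uu$. Starting from $t_0=0$, write $x_k=X_{t_k}$ and let $(\ee_k,\uu_k)$ be the pair drawn at $t_k$. The closed loop is
\begin{equation}\label{eq:loop}
u_t=\uu_k+\nu_t\ \text{ on }[t_k,t_{k+1}),\qquad
t_{k+1}=\big(t_k+\ee_k^{\,32}\big)\wedge\inf\big\{t\ge t_k:|X_t-x_k|=\ee_k^{\,15}\big\}.
\end{equation}
Here $\nu$ is any progressively measurable actuator error with $|\nu_t|^2\le(\kappa-1)/2$. We write $\zeta_k:=t_{k+1}-t_k\le1$, and $\F_k$ for the information available at $t_k$ before the draw.

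\begin{assumption}\label{as:err}
For every $x\in F_T$, the pair $(\ee,\uu)$ satisfies the following.
\begin{enumerate}[label=(H\arabic*)]
\item Almost surely, $\rho(x)\ge\ee$ and $|\uu|\le\kappa\,\ee^{\,-14}$.
\item For every level, $\PP(\ee=\ep)\le\big(4\ep^{-A}\min_{|y-x|\le\ep^{15}}\psi(y)\big)^\mu$.
\item For every integer $i\ge0$, $\PP(\ee<2^{-i}\ep_x)\le\exp(-2^i)$.
\item For every fine level of positive probability, $\big|\E[\uu\mid\ee=\ep]-\kappa u^*(x)\big|\le\ep^{1/2}$.
\end{enumerate}
\end{assumption}

No accuracy is required at coarse levels, and at fine levels only the mean must be accurate. Section 4 verifies this assumption for the Monte Carlo controller. We first analyse a single update.

\begin{lemma}\label{le:step}
Suppose Assumption \ref{as:err} holds and $\ep_0$ is small enough. Start (\ref{eq:loop}) at $x\in F_T$, let $s\in(0,\infty]$, and put $\zeta:=t_1\wedge s$ and $\overline V:=\sup_{|y-x|\le\ee^{\,15}}V(y)$. Then $\overline V<\infty$ almost surely, and
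\begin{gather}
\ep_x^{32}\le4\big(\E\zeta+\PP(\zeta=s)\big),\label{eq:dwell}\\
\E\big[\overline V\,\one\{\ee\text{ is coarse}\}\big]\le\ep_0\,\ep_x^{32},\label{eq:coarse}\\
\E\big[e^{\zeta/4}V(X_\zeta)\big]\le V(x)-\tfrac18V(x)\,\E\zeta+C\,\E\int_0^\zeta\one_\K(X_t)\,dt+\PP(\zeta=s).\label{eq:step}
\end{gather}
\end{lemma}

\begin{proof}
By (H2), a level whose ball contains a zero of $\psi$ has probability zero. Hence $\overline V<\infty$.

\emph{Holding time.} Condition on $\uu$ and on $\ee=\ep$. By (H1), $|x|\le c_1/\ep$, so the drift of $X$ before $t_1$ is at most $C\ep^{-14}$. It moves the state by at most $C\ep^{18}$. An early trigger therefore requires $\sup_{t\le\ep^{32}}|BW_t|\ge\ep^{15}/2$, and
\begin{equation}\label{eq:trig}
\PP(t_1<\ep^{32}\mid\uu,\ \ee=\ep)\le Ce^{-c/\ep^2}\le\ep^{15}.
\end{equation}
Together with (H3) for $i=0$, this gives $\PP(t_1\ge\ep_x^{32})\ge\frac14$. On that event $\zeta+\one\{\zeta=s\}\ge\ep_x^{32}$, which proves (\ref{eq:dwell}).

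\emph{Coarse levels.} Since $\mu-\kappa\ge\frac12$ and $\psi\le1$, (H2) gives
$$
\E\big[\overline V\,\one\{\ee=\ep\}\big]\le4^\mu\ep^{-A\mu}\psi(x)^{1/2}.
$$
Coarse levels satisfy $\ep^{-A\mu}<\psi(x)^{-1/10}$. Summing a geometric series, the left side of (\ref{eq:coarse}) is at most $C\psi(x)^{2/5}$. If any coarse level exists, then $\psi(x)<\ep_0^Q$ and $\ep_x<\ep_0$. In that case (\ref{eq:epx}) and $32/(A-2)\le\frac3{10}$ give $\psi(x)^{3/10}\le C\ep_x^{32}$. The bound becomes $C\ep_0^{Q/10}\ep_x^{32}$, and (\ref{eq:coarse}) follows.

\emph{Fine levels.} Let $\ep$ be fine and take $\delta=1/(8Q)$, so that $\psi(x)^\delta\ge\ep^{1/8}$. By Lemma \ref{le:key}(a), $\psi^\delta$ is Lipschitz on $\R^n$. Using the derivative bounds of the same lemma, we obtain for $|y-x|\le\ep^{15}$,
\begin{equation}\label{eq:freeze}
\Big|\frac{V(y)}{V(x)}-1\Big|\le C\ep^{15-1/8},\qquad |u^*(y)|\le C\ep^{-1/8},\qquad |u^*(y)-u^*(x)|\le C\ep^{15-1/4}.
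\end{equation}
By It\^o's formula, the drift of $V(X_t)$ is
$$
\kappa V\Big[-\frac{\LL\psi}{\psi}-\frac{\kappa-1}2|u^*|^2-\nu_t\cdot u^*-(\uu-\kappa u^*)\cdot u^*\Big].
$$
The second and third terms in the bracket sum to at most $|\nu_t|^2/(2(\kappa-1))\le\frac14$. By Lemma \ref{le:key}(b), and since $V$ is bounded on $\K$, the drift is at most $-\frac34V+C\one_\K-\kappa V(\uu-\kappa u^*)\cdot u^*$. Using (\ref{eq:freeze}), (H1) and $t\le\ep^{32}$, the drift of $e^{t/4}V(X_t)$ is then at most
$$
\big(-\tfrac12+C\ep^{3/4}\big)V(x)+C\one_\K(X_t)-\kappa V(x)\big(\uu-\kappa u^*(x)\big)\cdot u^*(x).
$$
Put $\bar\zeta:=s\wedge\ep^{32}$. From (\ref{eq:trig}), (H1) and (H4),
$$
\E[\zeta\mid\ee=\ep]\ge\bar\zeta/2,\qquad
\big|\E[(\uu-\kappa u^*(x))\zeta\mid\ee=\ep]\big|\le(\ep^{1/2}+C\ep)\,\bar\zeta .
$$
The last term of the drift thus contributes at most $C\ep^{3/8}V(x)\E[\zeta\mid\ee=\ep]$. The stochastic integral has a bounded integrand up to time $\zeta$. For small $\ep_0$ we conclude that
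$$
\E\Big[e^{\zeta/4}V(X_\zeta)-V(x)+\tfrac14V(x)\zeta-C\int_0^\zeta\one_\K(X_t)\,dt\ \Big|\ \ee=\ep\Big]\le0 .
$$

At a coarse level, the expression inside this expectation is at most $2\overline V$. By (\ref{eq:dwell}) and (\ref{eq:coarse}), the coarse levels contribute at most $8\ep_0(\E\zeta+\PP(\zeta=s))$ in total. As $V\ge1$, this proves (\ref{eq:step}) once $\ep_0\le1/64$.
\end{proof}

\begin{theorem}\label{th:robust}
Suppose Assumptions \ref{as:reach} and \ref{as:err} and the modelling hypotheses hold, and $\ep_0$ is small enough. For every $x_0\in F_T$, the closed loop (\ref{eq:loop}) has the following properties.
\begin{enumerate}[label=(\roman*)]
\item With probability one, $t_k\to\infty$ and $X_t\in F_T\subset D$ for all $t\ge0$.
\item For all $t\ge0$ we have $\E V(X_t)\le e^{-t/4}V(x_0)+C$. Consequently, for every $j\ge1$,
$$
\E\big[|X_t|^j+\dist(X_t,D^c)^{-j}\big]\le C_j\big(e^{-t/4}V(x_0)+1\big).
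$$
\item The mean time to reach $\K$ is at most $8V(x_0)+C$, and almost surely $X$ visits $\K$ at arbitrarily large times. If $\alpha=1$ then $\K=\overline G$.
\item For all $t\ge0$ we have $\E\sum_{k:\,t_k\le t}\ee_k^{\,-q}\le C'(V(x_0)+t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\overline V<\infty$ at each update, induction shows that $X$ stays in $F_T$ on every interval $[t_k,t_{k+1}]$. We may therefore apply Lemma \ref{le:step} conditionally on $\F_k$.

Take $s=\infty$ in (\ref{eq:step}), multiply by $\one\{t_k\le t\}$ and sum over $k<K$. The terms in $V$ telescope. Letting $K\to\infty$,
$$
\E\sum_{k:\,t_k\le t}V(x_k)\,\E[\zeta_k\mid\F_k]\le8V(x_0)+C(t+1).
$$
By (H3), then (\ref{eq:epx}), then (\ref{eq:dwell}),
$$
\E[\ee_k^{\,-q}\mid\F_k]\le C\ep_{x_k}^{-\kappa(A-2)}\ep_{x_k}^{32}\le C'V(x_k)\,\E[\zeta_k\mid\F_k].
$$
This proves (iv). Every summand in (iv) is at least one, so only finitely many updates occur in bounded time. This proves (i).

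For (ii), apply (\ref{eq:step}) on $\{t_k<t\}$ with $s=t-t_k$, multiply by $e^{t_k/4}$ and sum. The event $\{\zeta=s\}$ occurs for at most one $k$. Hence
$$
\E\big[e^{(t_K\wedge t)/4}V(X_{t_K\wedge t})\big]\le V(x_0)+C\int_0^te^{r/4}dr+e^{t/4},
$$
and Fatou's lemma gives the first bound. The second follows from $|x|\le c_1/\rho(x)$, $\dist(x,D^c)\ge\rho(x)$ and $\rho^{-j}\le C_jV$.

For (iii), let $k_*$ be the first index for which $X$ meets $\K$ during $[t_k,t_{k+1}]$. Then $\{k\le k_*\}\in\F_k$. Sum (\ref{eq:step}) with $s=\infty$ over $k\le k_*$. The integrals of $\one_\K$ total at most one, so $\E\sum_{k\le k_*}\zeta_k\le8V(x_0)+C$. By (i) this sum bounds the hitting time. The same argument applies from any update time.
\end{proof}

\subsection{The Pathwise Running Cost}

The fluctuations of $\uu$ do not affect invariance, but they do consume control energy. To bound the cost we add one condition.
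\begin{enumerate}[label=(H\arabic*),start=5]
\item For every fine level of positive probability, $\E\big[|\uu-\kappa u^*(x)|^2\mid\ee=\ep\big]\le\ep^{1/2}$.
\end{enumerate}

\begin{theorem}\label{th:cost}
In the setting of Theorem \ref{th:robust}, suppose also that (H5) holds, $\kappa\le\frac32$ and $\nu=0$. Then, almost surely,
$$
\limsup_{t\to\infty}\frac{J_t}t\le\frac{\bar\beta+C\ep_0^{1/2}}{1-2(\kappa-1)^2}.
$$
\end{theorem}

\begin{proof}
Let $R(t):=\int_0^t|u_s-\kappa u^*(X_s)|^2ds$ and $R_k:=R(t_{k+1})-R(t_k)$. At a fine level $\ep$, (\ref{eq:freeze}) and (H1) give
$$
R_k\le2\ep^{32}\big(|\uu_k-\kappa u^*(x_k)|^2+C\ep^{29}\big)\le1 .
$$
At a coarse level we have $R_k+R_k^2\le C\overline V$, because $|u^*|^4\le CV$ by Lemma \ref{le:key}(a) with $\delta=\frac14$. We use (H5) and (\ref{eq:trig}) in the first case, and (\ref{eq:dwell}) and (\ref{eq:coarse}) in the second, to obtain
$$
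\E[R_k+R_k^2\mid\F_k]\le C\ep_0^{1/2}\,\E[\zeta_k\mid\F_k].
$$
Put $\Lambda_K:=\sum_{k<K}\E[\zeta_k\mid\F_k]$. The martingales $t_K-\Lambda_K$ and $\sum_{k<K}(R_k-\E[R_k\mid\F_k])$ have predictable quadratic variation at most $C\Lambda_K$. They therefore converge on $\{\Lambda_\infty<\infty\}$ and are $o(\Lambda_K)$ on $\{\Lambda_\infty=\infty\}$ \cite[Sections 12.13--12.14]{Williams}. Since $t_K\to\infty$, the second case holds and $t_K/\Lambda_K\to1$. It follows that
\begin{equation}\label{eq:R}
\limsup_{t\to\infty}R(t)/t\le C\ep_0^{1/2}.
\end{equation}

Lemma \ref{le:key}(b) gives $\LL v\le\bar\beta-\ell+\frac12|u^*|^2$. Also $B^\top\nabla v=-u^*$ and $v\ge0$. It\^o's formula yields
$$
J_t\le v(x_0)+\bar\beta t+\frac12\int_0^t|u_s-u^*(X_s)|^2ds-\int_0^tu^*(X_s)\cdot dW_s .
$$
Writing $u-u^*=(1-\kappa^{-1})u+\kappa^{-1}(u-\kappa u^*)$, the third term is at most $2(\kappa-1)^2J_t+R(t)$. The stochastic integral has quadratic variation at most $4J_t+2R(t)$, so it is almost surely $o(J_t+t)$. Rearranging and using (\ref{eq:R}) completes the proof.
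\end{proof}

\section{Monte Carlo Methods for Safe and Approximately Optimal Control}

Algorithm 1 follows the scheme of \cite{BB}, with the batch size, the Euler step, the averaging window and the holding time all tied to the level. The level is refined until enough rollouts survive. The algorithm evaluates $f,\ell,\rho,\sigma$ only. It uses neither their derivatives nor any knowledge of $\psi$ or $F_T$.

\medskip
\noindent\begin{minipage}{\textwidth}
\rule{\textwidth}{1pt}\\[2pt]
\textbf{Algorithm 1.} Constrained Control Approximation via Monte Carlo Simulation\\[-4pt]
\rule{\textwidth}{1pt}
{\small
\begin{description}
\item[Fixed in advance:] The model, the parameters $T,\eta,\alpha,\beta$, the parameters $\kappa,\mu,A$ of (\ref{eq:par}), the top level $\ep_0$, and integers $M_\ep$ with $\mu\le M_\ep\le\ep^{-2}$.
\item[Measured at time $t_k$:] The state $x=x_k$.
\item[Computed at time $t_k$:] Start with $\ep=\ep_0$.
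\begin{enumerate}
\item Put $h=\ep^{21}$. Generate $N=\ep^{-A}$ independent rollouts as follows. Draw $(\tau,a)$ from (\ref{eq:law}), draw $\xi_j\sim\mathcal N(0,hI)$ for $0\le j<T/h$, and set
$$
Y_0=x,\qquad Y_{j+1}=Y_j+hf(Y_j)+B\xi_j,\qquad j_\tau=\lceil\tau/h\rceil .
$$
\item For each rollout compute $\widehat m=\min\{\sigma(Y_{j_\tau}),\min_{j\le j_\tau}\rho(Y_j)\}-a$. If $\widehat m\ge\ep$ and $\max_j|\xi_j|\le\ep^7$, put
$$
\ww=e^{-\widehat S},\qquad \widehat S=\phi_a(Y_{j_\tau})+h\sum_{j<j_\tau}\ell_a(Y_j).
$$
Otherwise put $\ww=0$. Let the rollout survive with probability $\ww$, independently of the others.
\item If fewer than $M_\ep$ rollouts survive, halve $\ep$ and return to step 1.
\item Otherwise set $\ee_k=\ep$, and let $\uu_k$ be the average over the survivors of $\kappa\ep^{-1}\sum_{j<\ep/h}\xi_j$. Hold this input as in (\ref{eq:loop}).
\end{enumerate}
\end{description}
}
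\rule{\textwidth}{1pt}
\end{minipage}
\medskip

To analyse one rollout, realise the $\xi_j$ as increments of a Wiener process $W$, so that $\sum_{j<\ep/h}\xi_j=W_\ep$. Define the exact weights $w(y)$ using the same $(\tau,a,W)$. Let $p_\ep(x):=\E\ww$ be the survival probability.

\begin{proposition}\label{pr:cert}
For all sufficiently small levels $\ep$ and all $x\in\R^n$,
\begin{equation}\label{eq:cert}
p_\ep(x)\le4\min_{|y-x|\le\ep^7}\psi(y).
\end{equation}
Moreover, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:weak}
\E\big[|\ww-w(x)|\,(1+|W_\ep|)\big]\le C_\delta\,\ep^2\psi(x)^{1-\delta},\qquad
\E\big[\ww\,|W_\ep|^2\big]\le C_\delta\,\ep^{4/5}\psi(x)^{1-\delta}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Omega_1$ be the event that $W$ stays within $\ep^7$ of its piecewise linear interpolation on the grid. The differences are Brownian bridges over intervals of length $\ep^{21}$. Thus $\Omega_1$ is independent of $(\tau,a,(\xi_j))$, and
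$$
\PP(\Omega_1^c)\le C\ep^{-21}e^{-c/\ep^7}\le\ep^{20}.
$$

We begin with a deterministic comparison. Suppose that $\rho(x)\ge\ep$, that $\max_j|\xi_j|\le\ep^7$ and that $\Omega_1$ holds. Then $|x|\le c_1/\ep$ and $\sup_{t\le T}|W_t|\le C\ep^{-14}$. The discrete Gronwall inequality gives $|Y_j|\le C\ep^{-14}$, so $h|f(Y_j)|\le C\ep^7$. The step function $Y_{\lfloor t/h\rfloor}$ therefore satisfies the integral equation of $Z^x$ up to an error $C\ep^7$. For $|y-x|\le\ep^7$, Gronwall's inequality gives
\begin{equation}\label{eq:gron}
|Z^y_t-Y_j|\le C\ep^7\ \text{ whenever }|t-jh|\le h,\qquad\text{and hence}\qquad |m(y)-\widehat m|\le C\ep^7 .
\end{equation}
On $\{\rho-a\ge\ep/2\}$ we have $\ell_a\le C\ep^{-4}$ and $|\nabla\ell_a|\le C\ep^{-5}$. On $\{\sigma-a\ge\ep/2\}$ we have $|\nabla\phi_a|\le C\ep^{-2}$. Since $\ww>0$ implies $\rho(x)\ge\widehat m\ge\ep$, it follows that
\begin{equation}\label{eq:S}
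|S(y)-\widehat S|\le C\ep^2\le\log2\qquad\text{on }\Omega_1\cap\{\ww>0\}.
\end{equation}
By independence,
$$
\psi(y)\ge\tfrac12\E[\ww\one_{\Omega_1}]=\tfrac12\,p_\ep(x)\,\PP(\Omega_1)\ge\tfrac14\,p_\ep(x),
$$
which is (\ref{eq:cert}). The same argument gives $\E[\ww|W_\ep|^2]\le4\E[w(x)|W_\ep|^2]$. As $|W_\ep|\le\ep^{2/5}\Gamma$, Lemma \ref{le:key}(a) yields the second bound in (\ref{eq:weak}).

For the first bound, write $w=w(x)$ and suppose that $\Gamma\le1/(2\ep)$. Then $\rho(x)\ge m(x)\ge2\ep$, and $W$ oscillates by at most $Hh^{2/5}\le\ep^7/2$ on each grid interval. So $\Omega_1$ holds, (\ref{eq:gron}) applies, and $\ww>0$. Combining this with (\ref{eq:S}), in all cases
$$
|\ww-w|\le C\ep^2w+\ww\,\one_{\Omega_1^c}+w\,\one\{\Gamma>1/(2\ep)\}.
$$
Multiply by $1+|W_\ep|$, which is at most $\Gamma$. The first and third terms then have expectation at most $C\ep^2\E[\Gamma^3w]$. On $\{\ww>0\}$ we have $|W_\ep|\le\ep^{-13}$, so the second has expectation at most $2\ep^{7}p_\ep(x)\le8\ep^7\psi(x)$. Lemma \ref{le:key}(a) completes the proof.
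\end{proof}

A standard discretisation estimate would leave an additive error in (\ref{eq:cert}), and with it a positive probability of leaving $F_T$. The independence of the bridges from the simulated increments removes this error.

\begin{proposition}\label{pr:verify}
If $\ep_0$ is small enough, Algorithm 1 terminates almost surely at every $x\in F_T$ and satisfies (H1)--(H4). If $M_\ep=\ep^{-2}$, it also satisfies (H5).
\end{proposition}

\begin{proof}
Every survivor has $\rho(x)\ge\ep$ and $|W_\ep|\le\ep^{-13}$, which gives (H1). Stopping at level $\ep$ requires at least $\mu$ survivors. By a union bound this has probability at most $(Np_\ep(x))^\mu$, so (\ref{eq:cert}) gives (H2).

Let $\ep$ be fine at $x$ and take $\delta=1/(8Q)$, so that $\psi(x)^{-\delta}\le\ep^{-1/8}$. From (\ref{eq:weak}) and Lemma \ref{le:key}(c),
\begin{equation}\label{eq:rel}
\Big|\frac{p_\ep(x)}{\psi(x)}-1\Big|\le C\ep^{15/8}\le\frac12,\qquad
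\Big|\frac{\E[\ww W_\ep]}{\ep\,\psi(x)}-u^*(x)\Big|\le C\ep^{7/8}.
\end{equation}
Condition on all the survival indicators. The surviving rollouts are then independent, and each has the law of a rollout tilted by $\ww/p_\ep(x)$. Therefore
$$
\E[\uu\mid\ee=\ep]=\frac{\kappa\,\E[\ww W_\ep]}{\ep\,p_\ep(x)}.
$$
Now (H4) follows from (\ref{eq:rel}) and $|u^*(x)|\le C\ep^{-1/8}$. If $M_\ep=\ep^{-2}$, the trace of the conditional covariance is at most
$$
\frac{\kappa^2\,\E[\ww|W_\ep|^2]}{M_\ep\,\ep^2\,p_\ep(x)}\le C\ep^{4/5-1/8}.
$$
Together with (H4), this gives (H5).

Finally, let $\ep=2^{-i}\ep_x$. By (\ref{eq:rel}) and the definition of $\ep_x$, the number of survivors is binomial with mean
$$
Np_\ep(x)\ge\tfrac12\ep^{-A}\psi(x)\ge2\cdot2^{i(A-2)}\ep^{-2}\ge2M_\ep .
$$
By the Chernoff bound, this level fails with probability at most $\exp(-Np_\ep(x)/8)\le\exp(-2^i)$. This proves termination and (H3).
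\end{proof}

We come to the first main result.

\begin{theorem}\label{th:main}
Suppose Assumption \ref{as:reach} and the modelling hypotheses hold. Fix an integer $T\ge1$ with $\overline G\subset F_T$, any $\eta,\alpha\in(0,1]$ and $\beta\ge0$, and any $\kappa,\mu,A$ satisfying (\ref{eq:par}). If $\ep_0$ is small enough, then for every $x_0\in F_T$ the system (\ref{eq:sys}) controlled by Algorithm 1 satisfies
$$
\PP\big(X_t\in D\ \text{ for all }t\ge0\big)=1,
$$
together with the other conclusions of Theorem \ref{th:robust}. Moreover, for all $t\ge0$,
$$
\E\big[\text{number of Euler steps simulated during }[0,t]\big]\le C'\big(\psi(x_0)^{-\kappa}+t\big).
$$
In particular, this holds with $\kappa=\frac32$, $A=112$ and $M_\ep=\mu=2$.
\end{theorem}

\begin{proof}
Proposition \ref{pr:verify} allows us to apply Theorem \ref{th:robust}. Level $\ep$ uses $T\ep^{-A-21}$ Euler steps. The $k$-th update therefore uses at most $2T\ee_k^{\,-A-21}\le2T\ee_k^{\,-q}$ steps, and Theorem \ref{th:robust}(iv) applies.
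\end{proof}

On a machine with limited capacity, the probability of failure can be made to decay as any prescribed power of the capacity.

\begin{corollary}
Let $p>0$. In Theorem \ref{th:main}, take $\kappa$ large enough that $q\ge pA$. Suppose batches are limited to $\overline N$ rollouts, and the controller acts arbitrarily once a larger batch is requested. Then
$$
\PP\big(X\text{ leaves }D\text{ during }[0,t]\big)\le C'\big(\psi(x_0)^{-\kappa}+t\big)\,\overline N^{\,-p}.
$$
\end{corollary}

\begin{proof}
The limited and unlimited controllers agree until an update with $\ee_k^{\,-A}>\overline N$. At such an update $\ee_k^{\,-q}>\overline N^{\,p}$. Apply Markov's inequality to Theorem \ref{th:robust}(iv).
\end{proof}

It remains to compare the cost with that of other controllers. For $x\in\overline G$, let $\lambda(x)$ be the infimum of the numbers $\lambda$ for which some admissible control from $x$, on some filtered probability space, gives positive probability to the following event:
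\begin{equation}\label{eq:event}
X\text{ never leaves }D,\qquad X\text{ spends infinite time in a compact subset of }F_\infty,\qquad \limsup_{t\to\infty}J_t/t\le\lambda .
\end{equation}
Put $\lambda_*:=\sup_{x\in\overline G}\lambda(x)$. The competing controls may be exact and continuously updated, and need succeed only with positive probability. By definition, no safe controller that is recurrent in this sense has cost uniformly below $\lambda_*$ on $\overline G$.

\begin{theorem}\label{th:opt}
Suppose Assumption \ref{as:reach} and the modelling hypotheses hold, and $\nu=0$. Then $\lambda_*<\infty$. Given $\delta>0$ and a compact set $E_0\subset F_\infty$, the parameters of Algorithm 1 can be chosen, with $M_\ep=\ep^{-2}$, so that $E_0\subset F_T$, the conclusions of Theorem \ref{th:main} hold, and for every $x_0\in F_T$,
$$
\limsup_{t\to\infty}\frac1t\int_0^t\Big(\ell(X_s)+\tfrac12|u_s|^2\Big)ds\le\lambda_*+\delta\qquad\text{almost surely.}
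$$
\end{theorem}

\begin{proof}
First run Algorithm 1 with any tuning allowed by Theorem \ref{th:main} that has $\kappa\le\frac32$ and $M_\ep=\ep^{-2}$. By Theorem \ref{th:robust}(ii) and Fatou's lemma, $\liminf_t t^{-1}\int_0^tV(X_s)ds<\infty$ almost surely. So $X$ spends infinite time in some sublevel set of $V$. By Theorem \ref{th:cost}, this controller satisfies (\ref{eq:event}) with a finite $\lambda$ that does not depend on $x$. Hence $\lambda_*<\infty$.

Set $\beta:=\lambda_*+\delta/4$. Let $\chi_a:=e^{-\phi_a}$, extended by zero, and define
$$
P_tg(x):=\E\Big[g(Z^x_t)\,e^{-\int_0^t\ell(Z^x_s)ds}\,\one\{Z^x_{[0,t]}\subset D\}\Big].
$$
We claim that
\begin{equation}\label{eq:div}
\int_0^\infty e^{\beta t}P_t\chi_0(x)\,dt=\infty\qquad\text{for every }x\in\overline G .
\end{equation}
Fix $x$ and a control for which (\ref{eq:event}) has positive probability with some $\lambda<\beta$. Exhausting $F_\infty$ by countably many compact sets, we may take the compact set in (\ref{eq:event}) to be a deterministic set $E$. Apply Girsanov's theorem to the control switched off when its energy reaches a given value, and let that value tend to infinity. This gives
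$$
P_t\one_E(x)\ge\E\Big[\one_E(X_t)\,\one\{X_{[0,t]}\subset D\}\exp\Big(-J_t-\int_0^tu_s\cdot dW_s\Big)\Big].
$$
On the event (\ref{eq:event}) we have $\int_0^t|u_s|^2ds=O(t)$. The stochastic integral is then $o(t)$, and $\beta t-J_t-\int_0^tu_s\cdot dW_s\to\infty$. By Tonelli's theorem, $\int_0^\infty e^{\beta t}P_t\one_E(x)dt=\infty$.

Choose a horizon $T'$ with $E\cup\overline G\subset F_{T'}$. The function $\int_0^{T'}P_s\chi_0\,ds$ dominates the function $b\psi_0$ built with that horizon, which is continuous and positive on $E$. Thus $\one_E\le C\int_0^{T'}P_s\chi_0\,ds$. The semigroup property now gives (\ref{eq:div}).

Take $(T,\eta,\alpha)=(i,1/i,1/i)$ and let $i\to\infty$. By monotone convergence, the continuous functions $b\psi_\alpha$ increase to the integral in (\ref{eq:div}). By Dini's theorem they tend to infinity uniformly on $\overline G$. For large $i$ we therefore have $\bar\beta\le\lambda_*+\delta/2$ and $E_0\cup\overline G\subset F_T$. Fix such an $i$.

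Next choose $\kappa\in(1,\frac32]$ with $\bar\beta/(1-2(\kappa-1)^2)<\lambda_*+\delta$. Take $\mu=2$ and $A$ satisfying (\ref{eq:par}). For small $\ep_0$, Proposition \ref{pr:verify} and Theorems \ref{th:cost} and \ref{th:main} give the result.
\end{proof}

\section{Concluding Remarks}

Discarding infeasible rollouts, as suggested in \cite{BB}, can be turned into a guarantee that holds with probability one over an infinite time interval. The additions needed here are a weak singular penalty, a random horizon, a gain above one, and a resolution that is refined when survivors become scarce. The guarantee is compatible with bounded mean computation per unit time and with an arbitrarily small loss in average cost.

The threshold for $\ep_0$ depends on the model, and we have not computed it. Nor have we bounded the computation in terms of the dimension or the tolerance $\delta$. Realistic exponents, and the effect of importance sampling on them, deserve study.

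Additive noise was used to obtain deterministic bounds on the flow and on the Euler error, and through these the certificate (\ref{eq:cert}). The case of a state-dependent noise matrix is not covered. Noise that does not enter with the input, measurement noise and computational delay are also outside our results.

\section*{Appendix: Proof of Lemma \ref{le:key}}

\emph{Small clearance is expensive.} We show that on $\{m>0\}$,
\begin{equation}\label{eq:Gamma}
\Gamma\le C(1+S)(1+H)^4 .
\end{equation}
If $m=\sigma(Z_\tau)-a$, then $1/m\le S$ and we are done. Otherwise $\rho(Z_{s_1})-a=m$ for some $s_1\le\tau$, whereas
$$
\rho(Z_\tau)-a\ge2(\sigma(Z_\tau)-a)\ge2m .
$$
Let $s_2$ be the first time after $s_1$ at which $\rho(Z)-a=2m$. On $[s_1,s_2]$ we have $|f(Z)|\le C/\rho(Z)\le C/m$. Since $\rho$ is $1$-Lipschitz,
$$
m\le|Z_{s_2}-Z_{s_1}|\le C(s_2-s_1)/m+CH(s_2-s_1)^{2/5}.
$$
As $m\le1$, this forces $s_2-s_1\ge cm^3(1+H)^{-3}$. Hence
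$$
S\ge\eta(2m)^{-4}(s_2-s_1)\ge c\,m^{-1}(1+H)^{-3},
$$
which proves (\ref{eq:Gamma}). It follows that
\begin{equation}\label{eq:dom}
\Gamma^jw\le C_{j,\delta}(1+H)^{4j}w^{1-\delta}.
\end{equation}
H\"older's inequality gives $\E[\Gamma^jw]\le C_{j,\delta}\psi^{1-\delta}$. The same holds with $\psi_a$ in place of $\psi$ when the expectation is restricted to one value of $a$. Since $m(x)\le\rho(x)$, we also get $\rho^{-j}\psi\le\E[\Gamma^jw]\le C_j$.

\emph{Differentiability.} The noise is additive, so $x\mapsto Z^x_t$ is $C^2$, and its first two derivatives are bounded on $[0,T]$ by a deterministic constant. In particular $m$ is Lipschitz in $x$. On the open set $\{x:m(x)>0\}$ we have $|\nabla^kS|\le Cm^{-4-k}$ for $k=1,2$. By (\ref{eq:dom}),
$$
w+|\nabla w|+|\nabla^2w|\le Cm^{-10}w\le Cm^2(1+H)^{48}.
$$
Thus $w$ and its derivatives vanish quadratically at the boundary of that set, and $w\in C^2(\R^n)$. Dominated convergence gives $\psi_a\in C^2(\R^n)$. The moment bound with $j=10$ then gives
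\begin{equation}\label{eq:der}
|\nabla\psi_a|+|\nabla^2\psi_a|\le C_\delta\,\psi_a^{1-\delta},\qquad a\in\{0,\alpha\}.
\end{equation}

\emph{Positivity.} The trajectory is a Lipschitz function of the initial state and of the driving path, in the uniform norm. If $x\in F_T$, then for $a=0$ we have $m(x)>0$ on a nonempty open set of pairs $(\tau,W)$. Wiener measure has full support, so $\psi_0(x)>0$. Conversely, if $m(x)>0$ for some continuous driving path, a smooth approximation of it shows that $x\in F_T$. This completes (a).

If $\psi_\alpha(x)>0$, some driving path has positive clearance from $x$ with margin $\alpha$. The same path has positive clearance with margin $0$ from every $y$ with $|y-x|\le c\alpha$. A fixed neighbourhood of the bounded set $\{\psi_\alpha>0\}$ therefore lies in $F_T$. Hence $\K$ is a compact subset of $F_T$.

\emph{The generator.} Let $P^a_t$ be the semigroup of $Z$ killed at rate $\ell_a$ and on leaving $\{\rho>a\}$. Let $\chi_a=e^{-\phi_a}$, extended by zero, and put $\beta_0=-1$ and $\beta_\alpha=\beta$. Then
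$$
b\psi_a=\int_0^Te^{\beta_at}P^a_t\chi_a\,dt,\qquad bP^a_s\psi_a=\int_s^{T+s}e^{\beta_a(t-s)}P^a_t\chi_a\,dt .
$$
The function $\chi_a$ is bounded, continuous and zero outside $\{\rho>a\}$. So $t\mapsto P^a_t\chi_a(x)$ is continuous, and we may differentiate the second identity at $s=0$. At a point of $\{\rho>a\}$, the derivative of $P_s^a\psi_a$ is $(\LL-\ell_a)\psi_a$. Indeed, It\^o's formula applies in a small ball, which is left before time $s$ with probability $o(s)$. We obtain
$$
\LL\psi_a=(\ell_a-\beta_a)\psi_a+b^{-1}\big(e^{\beta_aT}P^a_T\chi_a-\chi_a\big)\ge(\ell-\beta_a)\psi_a-b^{-1}\one_G .
$$
At the remaining points of $D$, both $\psi_a$ and $\LL\psi_a$ vanish by (\ref{eq:der}), so the resulting lower bound on $\LL\psi_a$ still holds. Adding the two bounds gives $\LL\psi\ge(\ell-\beta)\psi-2b^{-1}\one_G$, which is the first inequality in (b). Outside $\K$ we have $\psi=\psi_0$ locally and $\one_G=0$, so $\LL\psi\ge\psi$. This completes (b).

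\emph{The averaging window.} Fix a unit vector $z\in\R^d$. Let $\partial$ denote differentiation with respect to the driving path in the direction $k(t)=\min\{t/r,1\}\,z$. As above, $\theta\mapsto w(W+\theta k)$ is $C^1$, and for $|\theta|\le1$ its derivative is dominated by a polynomial in $H$. Differentiating the Cameron--Martin formula at $\theta=0$ gives
$$
\E[\partial w]=r^{-1}\E[w\,z\cdot W_r].
$$
The difference $\Delta_t:=\partial Z_t-(\nabla_xZ_t)Bz$ satisfies
$$
\Delta_t=B(k(t)-z)+\int_0^t\nabla f(Z_s)\Delta_s\,ds ,
$$
so $|\Delta_t|\le C(r+\one\{t<r\})$. Consequently
$$
|\partial w-Bz\cdot\nabla w|\le C\,\Gamma^5w\,\big(r+\one\{\tau<r\}\big).
$$
By (a), it remains only to show that $\E[\Gamma^5w\one\{\tau<r\}]\le C_\delta r\psi^{1-\delta}$.

Choose $d_0>0$ such that the compact set $\{\dist(\cdot,G)\le d_0\}$ lies in $F_T$. On this set $\psi\ge c$. The required bound then follows from (\ref{eq:dom}), the independence of $\tau$ and $H$, and $\PP(\tau<r)\le Cr$.

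Outside this set, $w>0$ and $\tau<r$ imply
$$
d_0\le|Z_\tau-x|\le Cr/m+CHr^{2/5}\le C\,\Gamma r^{1/3}.
$$
Hence $w\one\{\tau<r\}\le Cr\,\Gamma^3w$, and (a) with $j=8$ gives the bound. This proves (c). \qed

\end{document}
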